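# Ordinal Capacity from a Single Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordinal capacity of a metric space is the largest size of a point set in which the distances to one distinguished point are the smallest of all. Tabaghi, Peng, Milenkovic and Dokmanić related the capacities of Euclidean, spherical and hyperbolic spaces to cap packings, with a separate argument for each geometry. We give one short proof for all three. In stereographic coordinates, the only comparison that matters reads $\|x-y\|^2\ge\|x\|^2(1+\kappa\|y\|^2)$, where $\kappa$ is the curvature, and this inequality gives both the upper bounds and the extremal sets. It also corrects the original statement. The Euclidean and spherical capacities are equal when comparisons are strict, but when ties are allowed the plane has capacity $7$ and the $2$-sphere has capacity $6$. We determine the capacity under both conventions in every dimension, and deduce the accompanying formula for the maximum ordinal spread.

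## 1 Introduction

A ranking of distances can rule out an embedding space even when no distance is known. Suppose that one entity is at least as close to each of the others as any two of those are to each other. In the Euclidean plane there can be at most six others, whereas the hyperbolic plane has room for any number. Tabaghi *et al.* [1] turn this observation into an invariant, the *ordinal capacity*. Their main theorem [1, Theorem 1] states that the capacity of hyperbolic space is infinite, and that the capacities of $d$-dimensional Euclidean and spherical space both equal $N_d+1$, where $N_d$ is a cap packing number.

Their proof treats the three geometries in turn. It rests on two lemmas, one Euclidean and one spherical, which move the points to a common distance from the center while tracking all pairwise distances. This leads to our question: *Can one comparison, made without moving any point, account for all three geometries?* We show that it can.

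1. We express the statement "$x$ is at least as far from $y$ as from the center" as one polynomial inequality, valid for every curvature (Proposition 1).
2. We read off the ordinal capacity from this inequality (Theorem 1). The proof uses only the standard distance functions and the expansion of $\|x-y\|^2$.
3. We settle the role of ties. With strict comparisons, the formula of [1] holds in all three geometries. With the non-strict comparisons in the definition of [1], its spherical case is false, and we prove the correct value.
4. We deduce the Turán formula for the maximum ordinal spread [1, Theorem 2] under both conventions (Theorem 2).

Complete proofs are in the Supplement. They use no result of [1].

### 1.1 Related Works

The Euclidean case is classical. If two points share a nearest neighbor, they subtend an angle of at least $\pi/3$ there. This bounds the degrees of nearest neighbor graphs by the kissing number [2]. For minimum spanning trees, Robins and Salowe [3] and Martini and Swanepoel [4] distinguish the kissing number from its strict variant. Bahadır and Ceyhan [5, Lemma 4.2] give the strict form of the nearest neighbor argument. At curvature zero our proof is this classical argument, and we claim nothing new there.

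In curved spaces, the closest work is that of Dostert and Kolpakov [6]. They use the spherical and hyperbolic laws of cosines to convert kissing configurations of congruent balls into spherical codes. This covers points that are equidistant from the center, and condition (4) below is a form of their Lemmas 4.1 and 4.4. They also observe that the kissing number of small discs on the $2$-sphere is $5$ rather than $6$ [6, Section 3.3], which is the phenomenon behind our correction. Points at unequal distances from the center can be handled by Toponogov's comparison theorem, which Biringer and Schmidt [7] apply to a related packing problem.

We know of no proof of the whole capacity theorem other than that of [1]. One could be assembled from the works above by combining the Euclidean argument, a strict triangle comparison on the sphere, and two non-Euclidean laws of cosines. Our contribution is to replace all of these curved-space ingredients by Proposition 1.

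The coordinates we use and their distance formulas are classical; Bachmann *et al.* [8] use them to treat all curvatures together in machine learning. Counting large distances with Turán's theorem [9] is a method of Erdős, Meir, Sós and Turán [10]. The extremal construction in Theorem 2 is the one in [1].

## 2 The Stereographic Comparison

*Preliminaries.* Throughout, $d\ge2$ and $S$ is a $d$-dimensional space form with distance $\rho$. Rescaling $\rho$ changes no comparison, so we take $S$ to be $\mathbb H^d$, $\mathbb E^d$ or $\mathbb S^d$, with curvature $\kappa=-1$, $0$ or $1$, respectively. We use coordinates in
$$
D_\kappa=\{x\in\mathbb R^d: 1+\kappa\|x\|^2>0\}.
$$
For $\kappa=0$ these are Cartesian coordinates. For $\kappa=\pm1$, the vector $x$ stands for the point
$$
p(x)=\frac{(1-\kappa\|x\|^2,\;2x)}{1+\kappa\|x\|^2}\in\mathbb R^{d+1}
$$
of the unit sphere or the hyperboloid. Thus $D_{-1}$ is the Poincaré ball, and $D_1$ is the stereographic image of the sphere without the antipode of $p(0)$. An isometry moves any chosen point of $S$ to the origin.

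> **Proposition 1.** For all $x,y\in D_\kappa$,
> $$
> \rho(x,y)\ge\rho(x,0)\iff\|x-y\|^2\ge\|x\|^2\,(1+\kappa\|y\|^2). \tag{1}
> $$
> The same equivalence holds with both inequalities strict.

Curvature enters only through the last factor. Relative to Euclidean space, the comparison is harder to satisfy on the sphere and easier in hyperbolic space.

## 3 The Ordinal Capacity

We recall Definitions 3 and 4 of [1] and add their strict versions.

> **Definition 1.** Let $C\subset S$ be finite and let $o\in S\setminus C$. The set $\{o\}\cup C$ is *ordinally dense* with center $o$ if
> $$
> \rho(x,y)\ge\rho(z,o)\qquad\text{for all }x,y,z\in C\text{ with }x\ne y.
> $$
> It is *strictly dense* if all these inequalities are strict. The *ordinal capacity* $K(S)$ is the supremum of the sizes of ordinally dense sets. The *strict capacity* $K^*(S)$ is the supremum of the sizes of strictly dense sets.

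Packing numbers come in the same two versions.

> **Definition 2.** Let $N_d$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances at least $1$. Let $N_d^*$ be the largest number with pairwise distances greater than $1$.

These are the kissing number and the strict kissing number, and $2\le N_d^*\le N_d<\infty$. They count the caps of angular radius $\pi/6$ that can be packed on the unit sphere of $\mathbb R^d$, with touching allowed or forbidden, respectively. (The statement of [1, Theorem 1] calls this sphere $\mathbb S^d$. Its proof and numerical values refer to the unit sphere of $\mathbb R^d$.)

> **Theorem 1.** For every $d\ge2$,
> $$
> K(S)=\begin{cases}+\infty,&S=\mathbb H^d,\\ N_d+1,&S=\mathbb E^d,\\ N_d^*+1,&S=\mathbb S^d,\end{cases}
> \qquad\quad
> K^*(S)=\begin{cases}+\infty,&S=\mathbb H^d,\\ N_d^*+1,&S=\mathbb E^d\text{ or }\mathbb S^d.\end{cases}
> $$

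The formula for $K^*$ is [1, Theorem 1] read with strict comparisons and non-touching caps. The formula for $K$ contains the hyperbolic and Euclidean cases as stated there. It also shows that the stated equality $K(\mathbb S^d)=K(\mathbb E^d)$ holds exactly when $N_d^*=N_d$.

This condition fails for $d=2$. The gaps between points on a circle sum to $2\pi$, so $N_2=6$ and $N_2^*=5$, attained by the regular hexagon and pentagon. Hence
$$
K(\mathbb E^2)=7,\qquad K(\mathbb S^2)=6,
$$
and the correction cannot be avoided. The discrepancy arises where the spherical proof in [1] replaces the inner product threshold $(1-\epsilon)/(2-\epsilon)$ by its supremum $1/2$, which no $\epsilon>0$ attains.

## 4 The Maximum Ordinal Spread

Let $N\ge3$. A *sorted index list* of $(x_1,\dots,x_N)\in S^N$ orders the pairs of indices by nonincreasing distance. Its *ordinal spread* $\alpha_N$ is the first position by which all $N$ indices have appeared [1]. We call an index *last* if it first appears at that position.

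Maximizing $\alpha_N$ requires a convention on degenerate tuples, because $N$ copies of one point admit every list. We treat two conventions.

- $A_N(S)$ is the maximum of $\alpha_N$ over all tuples and sorted lists in which the point of some last index is not repeated. Ties and other repetitions are allowed, as in the construction of [1].
- $A_N^*(S)$ is the maximum of $\alpha_N$ over tuples of distinct points whose pairwise distances are all different.

Let $T(n,k)$ be the Turán graph, in which two of the vertices $0,\dots,n-1$ are adjacent when they differ modulo $k$. Let $e(n,k)$ be its number of edges, and put $e(n,\infty)=\binom n2$.

> **Theorem 2.** For every space form $S$ and every $N\ge3$,
> $$
> A_N(S)=e\big(N-1,K(S)-1\big)+1,\qquad A_N^*(S)=e\big(N-1,K^*(S)-1\big)+1 .
> $$

Both conventions occur in the numerical values of [1]. The value $21$ tabulated in its Supplement is $A_8(\mathbb E^2)$, and the bound $58$ in its Section 4.1 is $A^*_{13}(\mathbb E^2)$.

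---

# SUPPLEMENTARY MATERIALS

## 5 PROOFS OF THEOREMS AND PROPOSITIONS

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $a,b\in\mathbb R^{d+1}$, let $\langle a,b\rangle_\kappa=a_0b_0+\kappa\sum_{i=1}^d a_ib_i$. By the definition of the distance, this equals $\cos\rho(a,b)$ on the sphere and $\cosh\rho(a,b)$ on the hyperboloid.

### 5.1 Proof of Proposition 1

The distance $\rho(x,y)$ is a strictly increasing function of
$$
q(x,y)=\frac{\|x-y\|^2}{(1+\kappa\|x\|^2)(1+\kappa\|y\|^2)} .
$$
Indeed, $\rho^2=q$ for $\kappa=0$. For $\kappa=\pm1$,
$$
\langle p(x),p(y)\rangle_\kappa=\frac{(1-\kappa\|x\|^2)(1-\kappa\|y\|^2)+4\kappa\langle x,y\rangle}{(1+\kappa\|x\|^2)(1+\kappa\|y\|^2)}=1-2\kappa\,q(x,y), \tag{2}
$$
so $\cos\rho=1-2q$ or $\cosh\rho=1+2q$. Clearing the positive denominators in $q(x,y)\ge q(x,0)$ gives (1), and likewise for the strict version. ∎

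### 5.2 Proof of Theorem 1

**Upper bounds.** Let $\kappa\ge0$, and let $\{o\}\cup C$ be ordinally dense, with its center $o$ at the origin. We may assume that $C$ has at least two points. On the sphere, $C$ then omits the antipode of $o$, since any other point of $C$ would be at distance $\pi$ from that antipode and so would equal $o$. Thus $C\subset D_\kappa\setminus\{0\}$.

Take distinct $x,y\in C$ with $\|y\|\le\|x\|$. By (1) we have $\|x-y\|^2\ge\|x\|^2$, and therefore
$$
2\langle x,y\rangle\le\|y\|^2\le\|x\|\,\|y\|. \tag{3}
$$
So the unit vectors $x/\|x\|$, $x\in C$, are at pairwise distances at least $1$, and $|C|\le N_d$. If $\kappa=1$, or if the set is strictly dense, then (1) gives $\|x-y\|^2>\|x\|^2$. The first inequality in (3) is then strict, and $|C|\le N_d^*$.

**Lower bounds.** Let $U$ be a finite set of unit vectors in $\mathbb R^d$, and let $0<t<1$. All points of $tU$ are at the same distance from the origin. By (1), the set $\{0\}\cup tU$ is ordinally dense with center $0$ exactly when
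$$
\|u-v\|^2\ge1+\kappa t^2\qquad\text{for all distinct }u,v\in U, \tag{4}
$$
and it is strictly dense exactly when these inequalities are strict.

- For $\kappa=-1$, every $U$ satisfies (4) strictly once $t$ is close to $1$. Since $d\ge2$, the set $U$ can be arbitrarily large.
- For $\kappa=0$, condition (4) and its strict version are the conditions defining $N_d$ and $N_d^*$.
- For $\kappa=1$, a set of $N_d^*$ unit vectors with pairwise distances greater than $1$ satisfies (4) strictly once $t$ is close to $0$.

Strictly dense sets are ordinally dense, so these constructions give all the stated values. ∎

**Remark.** The same argument gives the refinement in the Supplement of [1], in which all distances in $\mathbb S^d$ must be at least some $\delta\in(0,\pi)$. Put $t=\tan(\delta/2)$, so that $\rho(x,0)\ge\delta$ means $\|x\|\ge t$. Then (1) gives
$$
2\langle x,y\rangle\le(1-t^2)\|y\|^2\qquad\text{and}\qquad 2\langle x,y\rangle\le(1-t^2)\|x\|^2 .
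$$
Since $\|x\|\|y\|$ lies between $\|x\|^2$ and $\|y\|^2$, the directions satisfy (4) for this $t$. Conversely, (4) makes $\{0\}\cup tU$ admissible, as the restriction $t<1$ is not needed on the sphere. The constrained capacity is therefore one more than the largest number of unit vectors with pairwise inner products at most $(1-t^2)/2=\cos\delta/(1+\cos\delta)$.

### 5.3 Proof of Theorem 2

Put $n=N-1$ and $k=\min\{K(S)-1,n\}$, with $K^*$ in place of $K$ when treating $A_N^*$. Then $k\ge2$, and we must show that the maximum spread is $e(n,k)+1$.

**Upper bound.** Relabel so that $N$ is a last index and $x_N$ is not repeated. The pair at position $\alpha_N$ is the first one containing $N$, so its length is $r=\max_i\rho(x_i,x_N)>0$. The $\alpha_N-1$ earlier pairs form a graph $G$ on the other $n$ indices. Its edges have length at least $r$, and greater than $r$ if there are no ties. The points of any clique, together with $x_N$, thus form an ordinally dense set, which is strictly dense if there are no ties. Hence every clique has at most $k$ vertices.

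Turán's bound $|E(G)|\le e(n,k)$ now gives $\alpha_N\le e(n,k)+1$. For completeness, we include its standard proof by clique removal. Repeatedly remove a maximal clique from what remains of $G$, and number the vertices $0,\dots,n-1$ in order of removal. At least $\lfloor i/k\rfloor$ cliques are removed before the one containing vertex $i$. By maximality, $i$ has a non-neighbor in each of them. So $G$ has at least $\sum_{i=0}^{n-1}\lfloor i/k\rfloor$ non-edges, which is exactly the number of non-edges of $T(n,k)$.

**Lower bound.** Take an ordinally dense set $\{o,c_0,\dots,c_{k-1}\}$ with center $o$. Put $x_N=o$ and $x_i=c_{i\bmod k}$ for $1\le i\le n$. The $e(n,k)$ pairs of indices in $\{1,\dots,n\}$ that differ modulo $k$ are at least as long as all other pairs, so some sorted list begins with them. They cover $\{1,\dots,n\}$ because $k\ge2$. Thus $N$ is last and $\alpha_N\ge e(n,k)+1$.

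For $A_N^*$, start from a strictly dense set. The same pairs are now strictly longer than all others, and they remain so under small perturbations. By the formula for $q$, each tie or coincidence is the vanishing of a nonzero polynomial in the coordinates. There are finitely many such polynomials, so an arbitrarily small perturbation avoids all their zero sets. The perturbed tuple has distinct points, no ties, and $\alpha_N\ge e(n,k)+1$. ∎
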